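# Bandit Optimization with Unobserved Predictable Processes via Online Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that sees every loss vector can make its regret scale with the error of any rule that predicts the next loss from past ones. With bandit feedback the past losses are hidden, so the rule cannot even be evaluated. Rakhlin and Sridharan asked which rules remain usable in this case. We study time-invariant rules with finite memory, and write $\mathcal E$ for their total squared error over $T$ rounds in dimension $d$. With two evaluations per round, one algorithm has regret $O(\sqrt{d\mathcal E})$ for all smooth rules simultaneously, however nonlinear or unstable. With one evaluation, a second algorithm has regret $O(d\sqrt{\mathcal E\log T})$ for all autoregressions with scalar coefficients. In both bounds, the rule otherwise enters only through an additive multiple of $\log T$. We also show that with one evaluation, matrix coefficients force a rule-dependent leading constant, and a fixed smooth nonlinear rule forces regret $\Omega((\mathcal ET)^{1/4}/\sqrt{\log T})$. Both algorithms tune the weights of unbiased but very noisy predictions by online learning.

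## 1 Introduction

Online linear optimization is a basic model of sequential decision making. In round $t=1,\dots,T$, a learner picks a point of a convex set $\mathcal X\subset\mathbb R^d$ and pays its inner product with a loss vector $\ell_t$. The regret $\mathrm{Regret}_T$ is the expected total payment minus $\min_{u\in\mathcal X}\sum_t\langle\ell_t,u\rangle$. It is of order $\sqrt T$ in the worst case, but can be much smaller on regular sequences (Hazan and Kale, 2011; Chiang et al., 2012; Rakhlin and Sridharan, 2013).

We measure regularity by a *predictable process with memory $k\ge1$*, that is, a map $F:(\mathbb R^d)^k\to\mathbb R^d$. Its error is
$$\mathcal E_T(F):=\sum_{t=k+1}^T\big\|\ell_t-F(\ell_{t-1},\dots,\ell_{t-k})\big\|^2. \tag{1}$$
This covers trends, seasonal patterns, autoregressions and perturbed dynamical systems. If $F$ is known and each $\ell_t$ is revealed, optimistic mirror descent has regret $O(\sqrt{\mathcal E_T(F)+k})$ (Rakhlin and Sridharan, 2013).

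We consider two forms of bandit feedback. With *one-point feedback*, the learner observes only its own payment. With *two-point feedback* (Agarwal et al., 2010), it picks two points, observes both losses exactly, and pays their average. In neither case does it see the arguments of $F$.

The one-point bound of Rakhlin and Sridharan (2013, Section 3) therefore has an extra term, the squared error with which the learner estimates the prediction. They note that this term is controlled for the running mean by the method of Hazan and Kale (2011), and they leave other processes to future research. Later work concerns predictions that the learner can compute (Ito et al., 2020; Wang et al., 2026), or the single process $F(z)=z$, whose error is the squared path length (Chiang et al., 2013; Yu et al., 2026; Zhang, 2026). Our subject is the general question: *for which processes does a bound of order $\sqrt{\mathcal E_T(F)}$ survive bandit feedback?*

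Our approach comes from the work of Sfyraki and Wang (2026) on training with ML-labeled data, which builds on Shoham et al. (2025). They add a weighted, prediction-based correction to a stochastic gradient. The estimate stays unbiased for any real weight that depends only on the past, so the weight can be tuned in an online game. In their analysis of Follow-the-Regularized-Leader (FTRL), the regret of this game is bounded by the very second moments that it is meant to control, and can be absorbed. We use this mechanism to avoid accurate estimation of the prediction. An unbiased estimate, with an enormous variance and a large tuned weight, turns out to be enough.

The table summarizes our results. The algorithms are given neither $F$, nor its memory, nor its error $\mathcal E=\mathcal E_T(F)$. The upper bounds omit an additive term $C_{F,d}\log T$, and the lower bounds hold even if $F$ is known.

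| Process | Two-point feedback | One-point feedback |
|---|---|---|
| Linear, scalar coefficients | $O(\sqrt{d\mathcal E})$ | $O(d\sqrt{\mathcal E\log T})$ |
| Linear, matrix coefficients | $O(\sqrt{d\mathcal E})$ | $O(\kappa_F\,d\sqrt{\mathcal E\log T})$; a factor depending on $F$ is necessary |
| Smooth, nonlinear | $O(\sqrt{d\mathcal E})$ | $\Omega\big((\mathcal ET)^{1/4}/\sqrt{\log T}\big)$ for one fixed $F$ |

Thus the square-root rate survives one-point feedback for every linear process, but not for every smooth one, and a second evaluation restores it for every smooth process. We are not aware of an earlier bound in terms of (1) for general autoregressions or for nonlinear processes under either form of feedback.

## 2 Two-Point Bandit Optimization with Predictable Losses

**Notations.** The Euclidean norm is $\|\cdot\|$. We write $\|v\|_H^2:=v^\top Hv$ and $\|v\|_{\mathcal X}:=\max_{x\in\mathcal X}|\langle v,x\rangle|$. The history through round $t$ is $\mathcal F_t$, and $\mathbb E_{t}[\cdot]:=\mathbb E[\cdot\mid\mathcal F_t]$. The letters $C$ and $c$ denote positive universal constants that may change between uses. We assume $T\ge4$ and set $\Lambda:=d\log T$.

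### 2.1 Our Methods

Both algorithms are built on continuous exponential weights. For $\theta\in\mathbb R^d$, let $\mu(\theta)$ and $H(\theta)$ be the mean and covariance of the density on $\mathcal X$ proportional to $\exp(-\langle\theta,x\rangle-\Lambda\|x\|^2/2)$. Lemma 1 in Appendix B constructs a random perturbation $\xi$, with invertible covariance $S$, such that
$$\mathbb E\xi=0,\qquad \mu(\theta)+2\xi\in\mathcal X,\qquad S\preceq H(\theta),\qquad \|S^{-1}\xi\|_{H(\theta)}^2\le Kd, \tag{2}$$
where $K\ge1$ is a universal constant. We write $\mu_t,H_t,\xi_t,S_t$ for these objects at $\theta_t$.

Time is divided into epochs with budgets $B_1,2B_1,4B_1,\dots$. An epoch with budget $B$ discards all earlier data, numbers its rounds from $1$, and uses $\eta:=\Lambda/B$ and $\theta_1:=0$. Given an $\mathcal F_{t-1}$-measurable correction $w_t$ and an estimate $g_t$ of $\ell_t$, it sets
$$x_t:=\mu_t-\eta w_t,\quad \theta_{t+1}:=\theta_t+\eta g_t,\quad q_t:=\|g_t\|_{H_t}^2,\quad Z_n:=\eta\sum_{t=1}^n\big(q_t-\langle g_t,w_t\rangle\big). \tag{3}$$
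The epoch *overflows* at the first $n$ with $Z_n>B$, and the next epoch then begins.

All weights are tuned by FTRL. For convex losses $h_t$, a closed convex set $\mathcal K\ni0$ and a parameter $\epsilon>0$, this is the rule
$$\textbf{(Tuning)}\qquad \lambda_t:=\arg\min_{\lambda\in\mathcal K}\Big\{\sum_{s<t}h_s(\lambda)+\epsilon\|\lambda\|^2\Big\}. \tag{4}$$

With two-point feedback, the learner can *probe* a direction $v$. It plays $x_t$ and $x_t+sv$, with $s>0$ so small that the second point is feasible and within $1/T$ of the first. This reveals $\langle\ell_t,v\rangle$. In a *gradient round* we probe $\xi_t$. In a *feature round* we probe an integer vector $u_t\in\mathbb Z^d$ whose coordinates are independent with law
$$p(0)=1-\frac1{2d},\qquad p(n)=\frac{3}{2\pi^2dn^2}\quad(n\neq0).$$
For a finite integer string $\omega$, let $p(\omega):=\prod_ip(\omega_i)$.

Let $J_t$ be the number of consecutive feature rounds immediately before round $t$ in the current epoch. For $j\le J_t$, let $\omega_{t,j}:=(u_{t-1},\dots,u_{t-j})$. The tuning parameter is a table $\lambda$ with an entry $\lambda[\omega]\in\mathbb C^d$ for each finite integer string. We regard it as an element of the real Hilbert space with norm $\|\lambda\|^2=\sum_\omega\|\lambda[\omega]\|^2$. It defines the prediction
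$$m_t(\lambda):=\sum_{j=1}^{J_t}2^{-j}\,\mathrm{Re}\Big(\lambda[\omega_{t,j}]\exp\Big(\frac{\mathrm i\pi}{2}\sum_{i=1}^j\langle u_{t-i},\ell_{t-i}\rangle\Big)\Big). \tag{5}$$
This uses only observed quantities, is linear in $\lambda$, and satisfies $\|m_t(\lambda)\|\le\|\lambda\|$.

> **Algorithm 1** (One epoch with two-point feedback; $B_1:=4\Lambda\sqrt{Kd}$)
>
> For $t=1,2,\dots$ until overflow:
> 1. Obtain $\lambda_t$ from (4), with $h_s(\lambda):=-\langle g_s,H_sm_s(\lambda)\rangle$, $\epsilon=1/(4\Lambda)$ and $\mathcal K=\{\|\lambda\|\le B/(2\sqrt\Lambda)\}$.
> 2. Set $w_t:=H_tm_t(\lambda_t)$ and $x_t:=\mu_t-\eta w_t$.
> 3. With probability $1/2$, probe $\xi_t$ and set $g_t:=2\langle\ell_t,\xi_t\rangle S_t^{-1}\xi_t$. Otherwise, probe $u_t$ and set $g_t:=0$.
> 4. Update $\theta_{t+1}$ and $Z_t$ by (3).

**Algorithm Design Principle.** The estimated regret of an epoch is at most $2B+Z_n$. The first part of $Z_n$ is the cost of estimation, and $\mathbb E_{t-1}q_t$ is at most of order $d\|\ell_t\|_{H_t}^2$. The second part is the gain from the correction. This gain is *linear* in the prediction, so its expectation does not suffer from the variance of the prediction.

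A single projection of a vector determines a Fourier feature of that vector. Hence a suitable table makes (5) unbiased for any chosen multiple of $M_t:=F(\ell_{t-1},\dots,\ell_{t-k})$. For every $H\succeq0$,
$$2\langle\ell_t,HM_t\rangle\ge\|\ell_t\|_H^2-\|\ell_t-M_t\|_H^2, \tag{6}$$
so a multiple of order $d$ cancels the cost of estimation and leaves only the prediction error. The tuning game finds the table. Its regret is a constant plus $\sum_tq_t$, which the same gain absorbs.

### 2.2 Theoretical analysis

**Assumption 1** (Domain). The set $\mathcal X$ is convex and compact, has nonempty interior, and lies in the Euclidean unit ball.

**Assumption 2** (Oblivious bounded losses). The sequence $\ell_1,\dots,\ell_T$ is fixed in advance, and $\|\ell_t\|\le1$.

For a process with memory $k$, define
$$\|F\|_*:=\inf\ 4^k\Big(\sum_{\omega\in\mathbb Z^{dk}}\frac{\|f_\omega\|^2}{p(\omega)^2}\Big)^{1/2}. \tag{7}$$
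The infimum is over $f_\omega\in\mathbb C^d$ such that $F(z)=\mathrm{Re}\sum_\omega f_\omega e^{\mathrm i\pi\langle\omega,z\rangle/2}$ on $[-1,1]^{dk}$. This series converges absolutely whenever the sum in (7) is finite.

Every $F$ with $2dk$ continuous derivatives has $\|F\|_*<\infty$. Indeed, multiply $F$ by a smooth cutoff that equals $1$ on $[-1,1]^{dk}$ and is supported in $(-2,2)^{dk}$, and extend the product with period $4$. Since $1/p(\omega)$ is at most a constant depending on $d,k$ times $\prod_i(1+\omega_i^2)$, Parseval's identity bounds (7).

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, simultaneously for every $k\ge1$ and every process $F$ with memory $k$,*
$$\mathrm{Regret}_T\le C\sqrt{d\,\mathcal E_T(F)}+C\,k\,d^{3/2}\big(1+\|F\|_*\big)\log T.$$

The process may be chosen in hindsight, and it need not be stable. For example, a smooth chaotic system whose perturbations have bounded total energy gives regret $O(\log T)$. Taking $F=0$ gives $O(\sqrt{dT})$ for large $T$. This is the minimax rate (Duchi et al., 2015), so the leading factor $\sqrt d$ cannot be improved.

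The quantity $\|F\|_*$ can be exponential in $dk$, but it is smaller for structured processes. For a linear process $F(z)=Az$, replace each coordinate of $z$ by a fixed smooth, odd, $4$-periodic function that is the identity on $[-1,1]$. Only frequencies with one nonzero entry then occur, which gives $\|F\|_*\le C8^kd\|A\|_{\mathrm{Frob}}$.

## 3 One-Point Bandit Optimization with Predictable Losses

### 3.1 Our Methods

With one evaluation, the learner plays $x_t+\xi_t$ and observes $y_t:=\langle\ell_t,x_t+\xi_t\rangle$. The estimate $y_tS_t^{-1}\xi_t$ is unbiased. Each vector $y_{t-j}S_t^{-1}\xi_t$ with $j\ge1$ has conditional mean zero, so it can serve as a control variate.

Let $B_1:=C_0d^{3/2}\Lambda$, where $C_0$ is a sufficiently large universal constant. An epoch with budget $B$ uses
$$R:=\lfloor(B/B_1)^{1/4}\rfloor,\qquad Q:=4KdR^2,\qquad \rho:=252KdR^2.$$
For $\lambda,\gamma\in\mathbb R^R$, define
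$$g_t(\lambda):=\Big(y_t-\sum_{j=1}^R\lambda[j]\,y_{t-j}\Big)S_t^{-1}\xi_t,\qquad w_t(\gamma):=\sum_{j=1}^R\gamma[j]\,H_{t-j}\,g_{t-j},$$
where terms with $t-j\le0$ are zero.

> **Algorithm 2** (One epoch with one-point feedback)
>
> For $t=1,2,\dots$ until overflow:
> 1. Obtain $\lambda_t$ from (4), with losses $\phi_s(\lambda):=\|g_s(\lambda)\|_{H_s}^2$, $\epsilon=2KdR$ and $\mathcal K=\{\|\lambda\|_1\le R\}$.
> 2. Obtain $\gamma_t$ from (4), with losses $h_s(\gamma):=-\langle g_s,w_s(\gamma)\rangle$, $\epsilon=RQ/2$ and $\mathcal K=\{\|\gamma\|_1\le\rho\}$.
> 3. Set $w_t:=w_t(\gamma_t)$, play $\mu_t-\eta w_t+\xi_t$, and set $g_t:=g_t(\lambda_t)$.
> 4. Update $\theta_{t+1}$ and $Z_t$ by (3).

The first game is the second-moment game of Sfyraki and Wang (2026), played in a local norm with several control variates. On its own it is insufficient, because past observations contain past perturbations. A filter $a=(1,-\lambda)$ multiplies the variance of this noise by $\|a\|^2$.

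The second game pays for the added noise. Let $b_j:=\sum_ia_ia_{i+j}$ be the autocorrelations of the filter. For a fixed metric, and up to boundary terms,
$$\sum_t\Big\|\sum_ja_j\ell_{t-j}\Big\|_H^2=\|a\|^2\sum_t\|\ell_t\|_H^2+2\sum_{j\ge1}b_j\sum_t\langle\ell_t,H\ell_{t-j}\rangle.$$
Correction weights proportional to $-b_j$ therefore cancel the amplified noise without amplifying the prediction error. These weights generally differ from the prediction coefficients, which is why there are two games.

### 3.2 Theoretical analysis

In this section, the bound $\|\ell_t\|\le1$ in Assumption 2 may be weakened to $\|\ell_t\|_{\mathcal X}\le1$. Let $\mathcal E^{\mathcal X}_T(F)\le\mathcal E_T(F)$ be the error (1) measured in $\|\cdot\|_{\mathcal X}$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, simultaneously for every $k\ge1$ and every process $F(z_1,\dots,z_k)=\sum_j\alpha_jz_j$ with $\alpha\in\mathbb R^k$,*
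$$\mathrm{Regret}_T\le C\,d\sqrt{\mathcal E^{\mathcal X}_T(F)\log T}+C\,d^{5/2}\big(k+\|\alpha\|_1\big)^4\log T.$$

This includes the phase statistic $\ell_{t-k}$ listed by Rakhlin and Sridharan (2013), with $k$ unknown, as well as finite differences of any order. The leading constant depends on neither the order nor the coefficients. For $\alpha=0$ and large $T$, the bound is within $\sqrt{\log T}$ of the $\Omega(d\sqrt T)$ lower bound for worst-case domains (Dani et al., 2008).

Matrix coefficients reduce to scalar ones. For $F(z_1,\dots,z_k)=\sum_jA_jz_j$, let $P(s):=I-\sum_jA_js^j$, and write its adjugate as $\sum_iN_is^i$. Let $\kappa_F$ be the sum of the operator norms of the $N_i$ with respect to $\|\cdot\|_{\mathcal X}$.

**Corollary 1.** *Under the assumptions of Theorem 2, Algorithm 2 satisfies, for every linear process $F$,*
$$\mathrm{Regret}_T\le C\kappa_F\,d\sqrt{\mathcal E^{\mathcal X}_T(F)\log T}+C_{F,d}\log T,$$
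*where $C_{F,d}$ depends only on $F$ and $d$.*

## 4 Lower Bounds

The restrictions in Section 3 are inherent in one-point feedback. Consider the domain
$$\mathcal X_0:=[-\tfrac12,\tfrac12]\times[0,\tfrac12]\times[0,\tfrac12]\times[\tfrac14,\tfrac12]\subset\mathbb R^4.$$

**Theorem 3.** *Consider one-point feedback on $\mathcal X_0$, and let the learner know $F$ and $\mathcal E$.*

*(a) There is an infinitely differentiable process $F$ with memory one such that the following holds. For every $T\ge4$, every $\mathcal E\in[1,T]$ and every learner, some sequence satisfying Assumption 2 and $\mathcal E_T(F)\le\mathcal E$ gives*
$$\mathrm{Regret}_T\ge c\,(\mathcal ET)^{1/4}/\sqrt{\log T}.$$

*(b) For every $L\ge1$, there is a linear process $F$ with memory one such that the following holds. For every $\mathcal E\ge1$, every $T\ge32L^2\mathcal E$ and every learner, some sequence satisfying Assumption 2 and $\mathcal E_T(F)\le\mathcal E$ gives $\mathrm{Regret}_T\ge cL\sqrt{\mathcal E}$.*

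For the process in (a) with $\mathcal E=1$, one evaluation per round forces regret $\Omega(T^{1/4}/\sqrt{\log T})$, while two evaluations give $O(\log T)$ by Theorem 1. Both constructions store the next loss in a coordinate that costs more to inspect than the information is worth.

## 5 Discussion and Future Directions

We have shown that a bandit learner can benefit from a prediction that it cannot compute. An unbiased estimate with an online-tuned weight suffices, and its variance affects only the additive term.

Our results have several limits. Theorem 3 rules out the square-root rate for the class of smooth processes under one-point feedback, but we do not classify individual nonlinear processes or prove a matching upper bound. The smoothness required in Theorem 1 grows with $dk$, and we do not know how much of it is necessary. The proofs use an oblivious adversary and exact observations. Finally, both algorithms use exact moments of log-concave distributions. We have not analyzed approximate implementations or optimized the additive terms.

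## Appendix A. More Related Works

**Path-length bounds.** The closest earlier algorithm is that of Bubeck et al. (2019) for multi-armed bandits. It subtracts the last observed loss and biases play toward the last arm, which creates a negative term in the regret. Zhang (2026) obtains a squared path-length bound in that setting. Algorithm 2 develops the same pairing of a baseline and a bias for an arbitrary unknown filter. For two-point feedback and $F(z)=z$, Chiang et al. (2013) and Yu et al. (2026) track the loss coordinate by coordinate and obtain $O(d^{3/2}\sqrt{\mathcal E})$ for linear losses.

**Hints and extrapolation.** Dekel et al. (2017) and Bhaskara et al. (2020) profit from hints that are only weakly correlated with the loss. Hsieh et al. (2022) counter multiplicative noise in unconstrained games with an extrapolation step larger than the update step. Our use of (6) is related to both ideas. Wei et al. (2020) show that a square-root error bound fails in contextual bandits, where the predictions are visible. The autoregressive bandits of Bacchiocchi et al. (2022) are a different, stochastic model in which the actions determine the reward dynamics.

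**Features and exploration.** The prediction (5) uses random Fourier features (Rahimi and Recht, 2007). Unbiased estimation of nonlinear features of an unseen vector appears in Cesa-Bianchi et al. (2011). Our exploration scheme follows the entropic barrier of Bubeck and Eldan (2015) and the truncation idea of Ito et al. (2020). The restarts are a version of the doubling trick, and the reduction in Corollary 1 is classical in time-series analysis.

## Appendix B. Proofs of the Theoretical Results in Section 2

We begin with four lemmas shared by both algorithms. Let
$$\psi(\theta):=\log\int_{\mathcal X}e^{-\langle\theta,x\rangle-\Lambda\|x\|^2/2}\,dx,$$
so that $\nabla\psi=-\mu$ and $\nabla^2\psi=H$.

We use three published facts.

- A real log-concave random variable $V$ with mean $0$ and variance $1$ has $|\mathbb EV^3|\le2$ (Bubeck and Eldan, 2015). It also has $\mathbb EV^4\le\kappa_4$ for a universal $\kappa_4\ge1$ (Lovász and Vempala, 2007).
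- A $\Lambda$-strongly log-concave distribution has covariance at most $I/\Lambda$ (Brascamp and Lieb, 1976).
- If a self-concordant function on $\mathbb R^d$ has Hessian $H$ and $r:=\|v\|_{H(\theta)}<1$, then $(1-r)^2H(\theta)\preceq H(\theta+v)\preceq(1-r)^{-2}H(\theta)$ (Nesterov, 2004, Theorem 4.1.6).

Marginals of log-concave distributions are log-concave, so the third-moment bound shows that $\psi$ is self-concordant.

**Lemma 1.** *Fix $\theta$, and write $\mu=\mu(\theta)$ and $H=H(\theta)$.*

*(a) $\|v\|_H^2\le\min\{\|v\|_{\mathcal X}^2,\|v\|^2/\Lambda\}$ for every $v$.*

*(b) $\mu+w\in\mathcal X$ whenever $\|w\|_{H^{-1}}\le1$.*

*(c) If $r:=\|v\|_H\le1/2$, then $\|\mu(\theta+v)-\mu\|_{H^{-1}}\le2r$ and $\psi(\theta+v)\le\psi(\theta)-\langle v,\mu\rangle+r^2$.*

*(d) Let $u\in\mathcal X$ and $u':=(1-1/T)u+\bar x/T$, where $\bar x$ is the centroid of $\mathcal X$. Then $\psi(\theta)-\psi(0)\ge-\langle\theta,u'\rangle-2\Lambda$.*

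*(e) There is a random vector $\xi$ satisfying (2) with $K=1600\kappa_4$.*

*Proof.* (a) The quantity $\|v\|_H^2$ is the variance of $\langle v,x\rangle$. Bound it by the second moment, or by the Brascamp–Lieb inequality.

(b) Let $\|v\|_H=1$ and $f(s):=v^\top H(\theta+sv)v$. Self-concordance gives $|f'|\le2f^{3/2}$, so $f(s)\ge(1+s)^{-2}$ for $s\ge0$. Therefore
$$\langle v,\mu-\mu(\theta+sv)\rangle=\int_0^sf\ge\frac{s}{1+s}.$$
Letting $s\to\infty$ gives $\min_{x\in\mathcal X}\langle v,x\rangle\le\langle v,\mu\rangle-\|v\|_H$. This holds in every direction, so the claim follows by separation.

(c) Integrating the Hessian comparison once gives the bound $r/(1-r)\le2r$. Integrating it twice bounds the Taylor remainder by $-r-\log(1-r)\le r^2$.

(d) The set $(1-1/T)u+\mathcal X/T\subset\mathcal X$ has centroid $u'$ and volume $e^{-\Lambda}\mathrm{vol}(\mathcal X)$. Restrict the integral to this set and apply Jensen's inequality. Then use $\|x\|\le1$ and $e^{\psi(0)}\le\mathrm{vol}(\mathcal X)$.

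(e) Draw $x$ from the density at $\theta$, and set $z:=H^{-1/2}(x-\mu)$ and $z':=z\mathbf 1\{\|z\|^2\le16\kappa_4d\}$. By Markov's inequality, the discarded event has probability at most $1/(16\kappa_4)$. Cauchy–Schwarz then gives $\|\mathbb Ez'\|\le1/4$, and $\mathbb E\langle z',v\rangle^2\ge3/4$ for unit $v$. Hence $I/2\preceq\mathrm{Cov}(z')\preceq I$.

Take $\xi:=H^{1/2}(z'-\mathbb Ez')/4$, so that $\mathbb E\xi=0$ and $S\preceq H$. The point $\mu+2\xi$ is the midpoint of $\mu+H^{1/2}z'\in\{x,\mu\}$ and $\mu-H^{1/2}\mathbb Ez'$, and the latter is feasible by (b). Finally,
$$\|S^{-1}\xi\|_H=4\|\mathrm{Cov}(z')^{-1}(z'-\mathbb Ez')\|\le40\sqrt{\kappa_4d}.\qquad\square$$

**Lemma 2** (Standard FTRL bound). *For convex differentiable losses on a real Hilbert space, the rule (4) satisfies, for every $n$ and every $\lambda\in\mathcal K$,*
$$\sum_{t=1}^n\big(h_t(\lambda_t)-h_t(\lambda)\big)\le\epsilon\|\lambda\|^2+\frac1{4\epsilon}\sum_{t=1}^n\|\nabla h_t(\lambda_t)\|^2.$$

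*Proof.* Let $\Phi_t$ be the objective in (4). On $\mathcal K$ we have $\Phi_t(\lambda)\ge\Phi_t(\lambda_t)+\epsilon\|\lambda-\lambda_t\|^2$. Add the linear lower bound for $h_t$ at $\lambda_t$ and complete the square. This gives
$$\Phi_{t+1}(\lambda_{t+1})\ge\Phi_t(\lambda_t)+h_t(\lambda_t)-\|\nabla h_t(\lambda_t)\|^2/(4\epsilon).$$
Sum over $t$, and use $\Phi_1(\lambda_1)=0$ and $\Phi_{n+1}(\lambda_{n+1})\le\Phi_{n+1}(\lambda)$. $\square$

**Lemma 3.** *Let $Y_t$ be bounded and $\mathcal F_t$-measurable, let $k\ge1$, and let $W>0$. With probability at least $3/4$, for all $n$,*
$$\sum_{t=k+1}^nY_t\le\sum_{t=k+1}^n\mathbb E_{t-k-1}\big[Y_t+Y_t^2/W\big]+4(k+1)^2W.$$

*Proof.* For martingale differences $D_i$ with conditional variances $V_i$, the inequality of Dubins and Savage (1965) states that, for $x>0$,
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}D_i\ge x+\frac1W\sum_{i\le n}V_i\Big)\le\frac1{1+x/W}.$$
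Within each residue class of $t$ modulo $k+1$, the variables $Y_t-\mathbb E_{t-k-1}Y_t$ are martingale differences. Apply the inequality to each class with $x=4(k+1)W$, and take a union bound. $\square$

**Lemma 4.** *Suppose that in every round $\|\ell_t\|_{\mathcal X}\le1$, the conditional expected payment is at most $\langle\ell_t,x_t\rangle+1/T$, and*
$$\mathbb E_{t-1}g_t=\ell_t,\qquad\eta\sqrt{q_t}\le\tfrac12,\qquad\eta\|w_t\|_{H_t^{-1}}\le\tfrac12.$$
*Suppose also that every epoch with $B\ge B^*$ overflows with probability at most $1/4$, given the history at its start. Then $\mathrm{Regret}_T\le24\max\{B_1,B^*\}+3$.*

*Proof.* Let $u$ be a best fixed action, which is deterministic, and let $u'$ be as in Lemma 1(d). For an epoch of length $n$, sum Lemma 1(c) and apply Lemma 1(d) to get
$$\sum_{t=1}^n\langle g_t,x_t-u'\rangle\le2\Lambda/\eta+Z_n=2B+Z_n.$$
Each increment of $Z$ is at most $\sqrt{q_t}\le1/(2\eta)\le B$. Thus $Z_n\le2B$, and the epoch contributes at most $4B$.

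Let $B'\le2\max\{B_1,B^*\}$ be the first budget that is at least $B^*$. The expected sum of the budgets used is at most $2B'+\sum_{i\ge1}2^i4^{-i}B'=3B'$.

The $g_t$ are bounded, since $H_t\succeq4^{-T}H(0)$, so we may replace them by $\ell_t$ in expectation. Replacing $u'$ by $u$ costs at most $2$ in total, and passing to the actual payments costs at most $1$. $\square$

To bound the probability of overflow, we always condition on the history at the start of the epoch. We then let the epoch run to the horizon without its stopping rule. Under this conditioning, the remaining losses are deterministic.

**Proof of Theorem 1.** Put $Q:=4Kd$. Since $2\xi_t$ is a difference of two feasible points, $|\langle\ell_t,\xi_t\rangle|\le1$. Hence (2) gives
$$\mathbb E_{t-1}g_t=\ell_t,\qquad q_t\le Q,\qquad\mathbb E_{t-1}q_t\le2Kd\|\ell_t\|_{H_t}^2. \tag{8}$$
The choice of $B_1$ gives $\eta\sqrt Q\le1/2$. By Lemma 1(a), $\eta\|w_t\|_{H_t^{-1}}\le\eta\|\lambda_t\|/\sqrt\Lambda\le1/2$. So $x_t$ is an interior point by Lemma 1(b), and every probe is possible. This verifies the per-round conditions of Lemma 4.

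Assume $\|F\|_*<\infty$, and choose a representation in (7) with value $\nu\le1+\|F\|_*$. Define the comparator
$$\lambda^*[\omega]:=24Kd\cdot4^kf_\omega/p(\omega)\quad(\omega\in\mathbb Z^{dk}),$$
with zero entries at strings of other lengths. Then $\|\lambda^*\|=24Kd\nu$. Consider an epoch with
$$B\ge2\sqrt\Lambda\|\lambda^*\|\quad\text{and}\quad B\ge4k\Lambda\sqrt Q. \tag{9}$$
The first condition puts $\lambda^*$ in $\mathcal K$. The second gives $(1-\eta\sqrt Q)^{2k}\ge1/2$, and hence $H_t\preceq2H_{t-k}$.

*The tuning game.* The linear loss satisfies $|h_t(\lambda)|\le\sqrt{q_t/\Lambda}\,\|\lambda\|$. Lemma 2 therefore gives
$$\frac{Z_n}\eta=\sum_{t=1}^n\big(q_t+h_t(\lambda_t)\big)\le\frac{\|\lambda^*\|^2}{4\Lambda}+\sum_{t=1}^nY_t,\qquad Y_t:=2q_t+h_t(\lambda^*). \tag{10}$$
Moreover, $Y_t^2\le Wq_t$ with $W:=8Q+2\|\lambda^*\|^2/\Lambda$. For $t\le k$ we have $m_t(\lambda^*)=0$, so $Y_t\le2Q$.

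*The expected gain.* Let $t>k$, and put $M_t:=F(\ell_{t-1},\dots,\ell_{t-k})$ and $D:=H_{t-k}$. The matrix $D$ is $\mathcal F_{t-k-1}$-measurable. Given $\mathcal F_{t-k-1}$, the event $\{J_t\ge k,\ \omega_{t,k}=\omega\}$ has probability $2^{-k}p(\omega)$. By (5),
$$\mathbb E_{t-k-1}\,m_t(\lambda^*)=24Kd\,M_t.$$
If $m_t(\lambda^*)\ne0$, the previous $k$ rounds were feature rounds, in which $\theta$ does not move. Thus $H_tm_t(\lambda^*)=Dm_t(\lambda^*)$ always holds. Conditioning first on $\mathcal F_{t-1}$ and then using (6), we obtain
$$\mathbb E_{t-k-1}h_t(\lambda^*)=-24Kd\langle\ell_t,DM_t\rangle\le12Kd\big(\|\ell_t-M_t\|_D^2-\|\ell_t\|_D^2\big).$$
By (8), $\mathbb E_{t-k-1}[3q_t]\le12Kd\|\ell_t\|_D^2$. Adding the two bounds and using Lemma 1(a),
$$\mathbb E_{t-k-1}\big[Y_t+Y_t^2/W\big]\le12Kd\,\|\ell_t-M_t\|^2/\Lambda.$$

*No overflow.* By Lemma 3 and (10), with probability at least $3/4$, for all $n$,
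$$Z_n\le\frac\Lambda B\Big(\frac{\|\lambda^*\|^2}{4\Lambda}+2kQ+\frac{12Kd\,\mathcal E_T(F)}\Lambda+4(k+1)^2W\Big)\le\frac CB\big(d\,\mathcal E_T(F)+k^2d\Lambda+k^2d^2\nu^2\big).$$
This is at most $B$, and (9) holds, once $B\ge B^*:=C\big(\sqrt{d\,\mathcal E_T(F)}+kd^{3/2}(1+\nu)\log T\big)$. Lemma 4 completes the proof. $\square$

## Appendix C. Proofs of the Theoretical Results in Section 3

Fix an epoch of Algorithm 2, and let $\delta:=1/(12R^2)$.

**Lemma 5.** *If $C_0$ is large enough, all played points are feasible, $q_t\le Q$, and the per-round conditions of Lemma 4 hold. Moreover,*
$$(1-\delta)H_s\preceq H_t\preceq(1+\delta)H_s\quad\text{for }|s-t|\le R, \tag{11}$$
$$\|x_t-\mu_s\|_{H_s^{-1}}\le1/(2R)\quad\text{for }t-R\le s\le t. \tag{12}$$

*Proof.* Since $B\ge B_1R^4$, we have $r:=\eta\sqrt Q\le2\sqrt K/(C_0dR^3)$. Suppose inductively that the claims hold before round $t$.

Over at most $R$ steps, the Hessian changes by a factor between $(1-r)^{2R}$ and $(1-r)^{-2R}$. For large $C_0$ we have $4Rr\le\delta$, which gives (11) up to round $t$. Consequently $\|H_{t-j}g_{t-j}\|_{H_t^{-1}}^2\le2Q$ for $1\le j\le R$. For large $C_0$, it follows that
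$$\eta\|w_t\|_{H_t^{-1}}\le\sqrt2\,\rho r\le1/(8R).$$
By Lemma 1(c) and (11), the left side of (12) is at most $\sqrt2\,(2Rr+1/(8R))\le1/(2R)$.

The played point is the midpoint of $\mu_t+2\xi_t$ and $\mu_t-2\eta w_t$. These are feasible by (2) and Lemma 1(b). Hence $|y_t|\le1$ and $q_t\le(1+R)^2Kd\le Q$. Finally, $x_t$, $\lambda_t$ and the past observations are $\mathcal F_{t-1}$-measurable. So $\mathbb E_{t-1}g_t=\ell_t$, and the conditional expected payment is $\langle\ell_t,x_t\rangle$. $\square$

Now fix $\alpha\in\mathbb R^k$, and suppose that $R\ge\max\{k,1+\|\alpha\|_1\}$. Let $a_0:=1$, let $a_j:=-\alpha_j$ for $1\le j\le k$, and let $a_j:=0$ otherwise. With $b_j:=\sum_ia_ia_{i+j}$, we have
$$\|a\|_1\le R,\qquad1\le b_0\le R^2,\qquad2\sum_{j\ge1}|b_j|\le R^2.$$
Write $\mathcal E:=\mathcal E_T^{\mathcal X}(F)$ and $\sigma_t:=\|\ell_t\|_{H_t}$. For $t>R$, let $e_t:=\sum_{j=0}^Ra_j\ell_{t-j}$. For $n>R$, define
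$$U:=\sum_{t=1}^n\sigma_t^2,\qquad G_j:=\sum_{t=R+1}^n\langle\ell_t,H_t\ell_{t-j}\rangle\quad(0\le j\le R).$$

**Lemma 6.** *On every sample path,* $\;2\sum_{j=1}^Rb_jG_j\le\mathcal E-\tfrac56b_0U+3R^3$.

*Proof.* By Lemma 1(a),
$$\mathcal E\ge\sum_{t=R+1}^n\|e_t\|_{H_t}^2=\sum_{i,i'}a_ia_{i'}\sum_{t=R+1}^n\langle\ell_{t-i},H_t\ell_{t-i'}\rangle.$$
Consider the inner sum for $i\le i'$; the other case is symmetric. By (11), replacing $H_t$ with $H_{t-i}$ changes it by at most $2\delta\sum_t\sigma_{t-i}\sigma_{t-i'}\le2\delta U$. The resulting sum differs from $G_{i'-i}$ in at most $2R$ boundary terms, each of absolute value at most $1$. Therefore
$$\mathcal E\ge b_0G_0+2\sum_{j\ge1}b_jG_j-R^2(2\delta U+2R).$$
To finish, use $b_0G_0\ge b_0U-R^3$ and $2\delta R^2=1/6\le b_0/6$. $\square$

**Proof of Theorem 2.** Use the comparators $\lambda^*[j]:=-a_j$ and $\gamma^*[j]:=-504Kd\,b_j$ for $1\le j\le R$. They satisfy $\|\lambda^*\|_1\le R$ and $\|\gamma^*\|_1\le\rho$. Let $\zeta_t:=\sum_{j=0}^Ra_jy_{t-j}$, so that $|\zeta_t|\le R$ and $\phi_t(\lambda^*)\le Kd\zeta_t^2$.

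*The two tuning games.* By (2), $\|\nabla\phi_t(\lambda_t)\|^2\le4KdR\,q_t$. Since $\phi_t(\lambda_t)=q_t$, Lemma 2 bounds the regret of the first game by $2KdR^3+\frac12\sum_tq_t$. Rearranging gives
$$\sum_{t=1}^nq_t\le2Kd\sum_{t=1}^n\zeta_t^2+4KdR^3. \tag{13}$$
In the second game, $\|\nabla h_t\|^2\le2RQq_t$, so the regret is at most $RQ\rho^2/2+\sum_tq_t$. Write $2q_t=3q_t-q_t$ and apply (13) to the first part. This gives
$$\frac{Z_n}{\eta}\le12KdR^3+\frac{RQ\rho^2}2+\sum_{t=1}^nY_t,\qquad Y_t:=6Kd\zeta_t^2-q_t+h_t(\gamma^*). \tag{14}$$
We have $h_t(\gamma^*)^2\le2\rho^2Qq_t$, and so $Y_t^2\le108K^2d^2R^2\zeta_t^2+(3+6\rho^2)Qq_t$. With $W:=9\rho^2Q$, it follows that
$$Y_t+Y_t^2/W\le7Kd\zeta_t^2+h_t(\gamma^*). \tag{15}$$

*The expected cost.* Let $t>R$ and $D_t:=H_{t-R}$. Both $D_t$ and $\mu_{t-R}$ are $\mathcal F_{t-R-1}$-measurable. Decompose
$$\zeta_t=\langle e_t,\mu_{t-R}\rangle+\sum_{j=0}^Ra_j\langle\ell_{t-j},x_{t-j}-\mu_{t-R}\rangle+\sum_{j=0}^Ra_j\langle\ell_{t-j},\xi_{t-j}\rangle,$$
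and put $V_t:=\sum_ja_j^2\|\ell_{t-j}\|_{D_t}^2$. The square of the first term is at most $\|e_t\|_{\mathcal X}^2$. The square of the second is at most $V_t$, by (12) and Cauchy–Schwarz. The third is a sum of martingale differences, so its second moment given $\mathcal F_{t-R-1}$ is at most $2V_t$, by (2) and (11). Since (11) also gives $\sum_tV_t\le2b_0U$, we get
$$\sum_{t=R+1}^n\mathbb E_{t-R-1}\zeta_t^2\le3\mathcal E+18b_0U. \tag{16}$$

*The expected gain.* The losses are deterministic, so two applications of unbiasedness give
$$\mathbb E_{t-R-1}\langle g_t,H_{t-j}g_{t-j}\rangle=\mathbb E_{t-R-1}\langle\ell_t,H_{t-j}\ell_{t-j}\rangle\qquad(1\le j\le R).$$
By (11), this quantity and $\langle\ell_t,H_t\ell_{t-j}\rangle$ are both within $\delta\|\ell_t\|_{D_t}\|\ell_{t-j}\|_{D_t}$ of $\langle\ell_t,D_t\ell_{t-j}\rangle$. They therefore differ by at most $4\delta\sigma_t\sigma_{t-j}$. Summing and applying Lemma 6,
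$$\sum_{t=R+1}^n\mathbb E_{t-R-1}h_t(\gamma^*)\le252Kd\Big(2\sum_{j\ge1}b_jG_j+4\delta R^2U\Big)\le252Kd\Big(\mathcal E-\frac{b_0U}2+3R^3\Big). \tag{17}$$

*No overflow.* Substitute (16) and (17) into (15). The terms in $b_0U$ cancel, leaving
$$\sum_{t=R+1}^n\mathbb E_{t-R-1}\big[Y_t+Y_t^2/W\big]\le273Kd\,\mathcal E+756KdR^3.$$
The first $R$ rounds contribute at most $R(6KdR^2+2\rho Q)$ to (14). Apply Lemma 3 with $R$ in place of $k$, noting that $4(R+1)^2W\le Cd^3R^8$. With probability at least $3/4$, for all $n$,
$$Z_n\le\frac{C_1\Lambda}B\big(d\,\mathcal E+d^3R^8\big)\le\frac{C_1d\Lambda\,\mathcal E}{B}+\frac{C_1B}{C_0^2}.$$
Here $C_1$ is a universal constant that does not depend on $C_0$, and we used $d^{3/2}R^4\le B/(C_0\Lambda)$.

Choose $C_0^2\ge2C_1$. The right side is then at most $B$, and our condition on $R$ holds, whenever
$$B\ge B^*:=\max\Big\{\sqrt{2C_1d\Lambda\,\mathcal E},\ B_1\big\lceil k+\|\alpha\|_1\big\rceil^4\Big\}.$$
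Lemma 4 completes the proof. $\square$

**Proof of Corollary 1.** Write $\det P(s)=\sum_{j=0}^{dk}a_js^j$, so that $a_0=1$, and let $e_t:=\ell_t-\sum_jA_j\ell_{t-j}$. The adjugate has degree at most $(d-1)k$, and $\mathrm{adj}(P(s))P(s)=\det P(s)\,I$. Hence, for $t>dk$,
$$\sum_{j=0}^{dk}a_j\ell_{t-j}=\sum_iN_ie_{t-i}.$$
By Minkowski's inequality, the scalar process with coefficients $\alpha_j=-a_j$ has error at most $\kappa_F^2\,\mathcal E_T^{\mathcal X}(F)$. Apply Theorem 2 to it. $\square$

## Appendix D. Proofs of the Theoretical Results in Section 4

**Lemma 7.** *Let $\varepsilon$ be a uniform sign and let $n$ be independent and uniform on $[-\sigma,\sigma]$. For fixed $\Delta\ge0$ and $b\ge1/4$, an observation of $\varepsilon\Delta+bn$ either determines $\varepsilon$ or leaves it uniform. The first case has probability at most $4\Delta/\sigma$.*

*Proof.* The two conditional densities agree on the intersection of their supports. The observation falls outside this intersection with probability $\min\{1,\Delta/(b\sigma)\}$. $\square$

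**Proof of Theorem 3.** In each part we draw a random sequence that always satisfies the constraints, and bound the average regret. Some fixed sequence is then at least as hard. We condition on the learner's random seed and write $x_t$ for its action. The signs below are uniform, each $n_t$ is uniform on $[-\sigma,\sigma]$, and all are independent.

(a) Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Define
$$F\big(v,\tfrac12+z,s,n\big):=\big((1-\chi(s))z,\ \tfrac12+2\chi(s)z,\ 2\chi(s)s,\ 0\big).$$
Set $\sigma:=\frac14\sqrt{\mathcal E/T}$, $h:=\sqrt\sigma/4\le1/8$ and $m:=\lceil\log_2T\rceil$. Divide time into $N:=\lfloor T/(m+1)\rfloor$ blocks of length $m+1$, each with its own sign $\varepsilon$. In position $i$ of a block, the loss is
$$\ell_t=\begin{cases}\big(0,\ \tfrac12+\varepsilon h2^{i-m},\ 2^{i-m-1},\ n_t\big),&1\le i\le m,\\[2pt]\big(\varepsilon h,\ \tfrac12,\ 0,\ n_t\big),&i=m+1.\end{cases}$$
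In any remaining rounds it is $(0,\frac12,0,n_t)$. All these vectors have norm at most $1$.

The process predicts the first three coordinates exactly, except at the start of a block, where their squared error is at most $2\cdot4^{-m}$. Thus $\mathcal E_T(F)\le T\sigma^2+2/T\le\mathcal E$.

Next we bound the learner's payment in one block, given all earlier blocks. In the first $m$ rounds, the unknown part of the observation is $\varepsilon h2^{i-m}x_t[2]+n_tx_t[4]$. By Lemma 7, the sign stays uniform until it is determined. The probability that it is determined in these rounds is at most $(4h/\sigma)\,\mathbb E\sum_tx_t[2]$.

The first coordinate contributes zero in expectation if the sign is still uniform, and at least $-h/2$ otherwise. Its expected contribution is therefore at least
$$-\frac{2h^2}\sigma\,\mathbb E\sum_tx_t[2]=-\frac18\,\mathbb E\sum_tx_t[2].$$
The second coordinate contributes at least $\frac38\sum_tx_t[2]$. The third contributes a nonnegative amount, and the fourth has mean zero. So the learner's expected payment is nonnegative in every block, and also in the remaining rounds.

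On the other hand, the better of the two actions $(\pm\frac12,0,0,\frac14)$ has expected total loss $-\frac h2\mathbb E|\varepsilon_1+\dots+\varepsilon_N|$. By Khintchine's inequality, this is at most $-ch\sqrt N$. The average regret is therefore at least
$$ch\sqrt N\ge c\,(\mathcal ET)^{1/4}/\sqrt{\log T}.$$

(b) Let $F(z):=\big(L(z[2]-z[3]),\,z[3],\,z[3],\,0\big)$ and $\sigma:=\sqrt{\mathcal E/(2T)}$, so that $L\sigma\le1/8$. With $\varepsilon_0:=0$, take
$$\ell_t:=\big(L\sigma\varepsilon_{t-1},\ \tfrac12+\sigma\varepsilon_t,\ \tfrac12,\ n_t\big).$$
Then $\|\ell_t\|\le1$ and $\mathcal E_T(F)\le2T\sigma^2=\mathcal E$.

Reveal $\varepsilon_{t-1}$ together with the feedback of round $t$, which can only help the learner. By Lemma 7, that feedback determines $\varepsilon_t$ with probability at most $4x_t[2]$, and otherwise leaves it uniform. The expected gain from the first coordinate in round $t+1$ is thus at most $2L\sigma\,\mathbb Ex_t[2]\le\frac14\mathbb Ex_t[2]$. The second coordinate in round $t$ costs at least $\frac38x_t[2]$. As in (a), the learner's expected total payment is nonnegative.

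The better of the actions $(\pm\frac12,0,0,\frac14)$ has expected total loss at most $-cL\sigma\sqrt{T-1}$. Hence the average regret is at least $cL\sqrt{\mathcal E}$. $\square$
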